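# A Cube-Root Entropy Law for Regression and Feature Screening with an Interval-Valued Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posted salary is a bracket, and the rule that produced it is unknown and may change from job to job. We study regression when only the bracket containing the response is recorded. The cut points are assumed independent of the response given the predictors, and are otherwise arbitrary. Error is measured by the root mean squared error of the conditional distribution function at the bracket endpoints. For every model with entropy $H$ in the uniform distance, we construct an estimator with error at most a constant times $\inf_\delta\{\delta^{1/3}+\sqrt{(1+H(\delta))/n}\}$. Le Cam's equation $H(\eta)=n\eta^2$ is thus replaced by $H(\eta^3)=n\eta^2$. The cube root is necessary: misspecification of size $\delta$ can force error of order $\delta^{1/3}$ on every estimator, at every sample size. For sparse model-free regression with endpoints on a fine finite grid, we obtain the minimax rate over worst-case designs up to logarithms, and a sure screening theorem under a joint signal condition. The estimator requires an exhaustive search.

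**Keywords:** Feature screening; Interval-valued response; Metric entropy; Minimax rate; Ultrahigh dimensionality

## 1. Introduction

Job advertisements offer a way to learn which skills determine pay, but they report pay as an interval. Zhong, Qian, Liu, Zhu, and Li (2023) treated these intervals as censored observations. They ranked each skill word by the absolute difference between two nonparametric maximum likelihood estimates (Turnbull 1976), and then fitted a parametric accelerated failure time model. Their underlying target is the conditional distribution of salary and the set of predictors on which it depends. We ask how accurately that target can be learned.

There are two obstacles. The first is that the bracketing rule is hidden and may depend on the predictors. A bracket reveals only the two cut points next to the response, and the response itself selects them. Pooling different kinds of jobs, as marginal screening does, generally makes the cut points dependent on the response.

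The second is that the likelihood of a narrow bracket depends on the local density. Two distribution functions can be uniformly close and still have very different likelihoods. With exact responses one can compare empirical frequencies of sets instead (Yatracos 1985). With brackets those frequencies are not observed.

The general theory of Le Cam (1973), Birgé (1983), and Yang and Barron (1999) derives rates from the entropy of the laws of the observations. Here these laws involve an unrestricted bracketing rule for every observation. Work on interval censoring has mostly treated particular models or methods:

- one-sample consistency (Schick and Yu 2000) and smooth functionals (Geskus and Groeneboom 1999);
- transformation models (Zeng, Mao, and Lin 2016) and ultrahigh dimensional Cox models (Pak et al. 2024);
- forests and boosting (Cho, Jewell, and Kosorok 2022; Bian, Yi, and He 2026).

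Learning from coarse data has also been studied for finite label sets and Gaussian means (Fotakis et al. 2021; Kalavasis et al. 2026). We know of no published theory for arbitrary classes of conditional distribution functions that is uniform over bracketing rules.

This article makes three contributions. First, we construct a bounded test between two uniform neighborhoods of distribution functions that works for all conditionally independent bracketing rules at once. It yields a risk bound for every model of finite entropy. Second, we determine the cost of an approximation error $\delta$. With at most $K$ cut points on average, it is of order $\min\{\delta^{1/3},(K\delta)^{1/2}\}$, and this is sharp once $K$ exceeds an absolute constant. Third, we obtain nearly matching upper and lower bounds for sparse model-free regression on fine finite grids.

Section 2 gives the setting and Section 3 the method. Section 4 shows that the cube root is necessary, Section 5 treats sparse regression, and Section 6 concludes. The proofs follow in the supplementary materials.

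## 2. Data and Setups

### 2.1. Data

We condition on the predictors $\mathbf x_1,\dots,\mathbf x_n$. The response $Y_i$ has distribution function $F_i^*=F^*(\cdot\mid\mathbf x_i)$. Let $\mathcal A\subseteq\mathbb R$ be a known set of possible endpoints, where $\mathcal A=\mathbb R$ is allowed.

A finite random set $\mathcal C_i\subseteq\mathcal A$ cuts the line into intervals that are open on the left. We observe only the interval $I_i=(L_i,U_i]$ containing $Y_i$. Its endpoints may be infinite. The law of $\mathcal C_i$ is unknown and may depend on $i$ in any way. Two cut points give case 2 interval censoring.

### 2.2. Setups

A *candidate* is a vector $F=(F_1,\dots,F_n)$ of distribution functions. Our loss is

$$
\rho(F,G)^2=\frac1{2n}\sum_{i=1}^n E\{(F_i-G_i)(L_i')^2+(F_i-G_i)(U_i')^2\},
$$

where the expectation is over an independent copy $(L_i',U_i']$ of $I_i$. It measures error where endpoints occur, since nothing can be guaranteed elsewhere.

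The entropy $H(\delta)$ of a model is the logarithm of the least number of candidates that approximate all its members within $\delta$ in the distance $\max_i\sup_{y\in\mathcal A}|F_i(y)-G_i(y)|$. It does not involve the bracketing rules.

For $K\in[1,\infty]$ and $\delta\in(0,1]$, put

$$
\psi_K(\delta)=\min\{\delta^{1/3},(K\delta)^{1/2}\}.
$$

The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

## 3. Statistical Methodology

### 3.1. A Test That Does Not Use the Bracketing Rule

Fix distribution functions $G_0,G_1$. We define a statistic $T(I)\in[-1,1]$ whose positive values favor $G_1$. If $K\le\delta^{-1/3}$, take

$$
T(I)=\frac14\,\frac{G_1(I)-G_0(I)}{G_1(I)+G_0(I)},\qquad 0/0=0. \tag{3.1}
$$

The main case is $K>\delta^{-1/3}$. Put $\bar G=(G_0+G_1)/2$. On the range of $\bar G$, including $0$ and $1$, the relation $h\circ\bar G=G_1-G_0$ defines a 2-Lipschitz function. Extend it to a 2-Lipschitz function on $[0,1]$. Then

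$$
Q_0(t)=t-h(t)/2,\qquad Q_1(t)=t+h(t)/2
$$

are nondecreasing, and $G_j=Q_j\circ\bar G$.

Let $N=\lfloor1/\delta\rfloor$, and call $0,1/N,\dots,1$ the *nodes*. An *edge* is a pair $e=(l,r)$ of nodes with $l<r$. Write $|e|=r-l$ and $\varphi[e]=\varphi(r)-\varphi(l)$. A *path* $\Pi$ is a sequence of adjoining edges from $0$ to $1$.

For a function $f$ on pairs of nodes $l\le r$, define

$$
V_\Pi(f)=\sum_{(l,r)\in\Pi}\{|f(l,r)-f(l,l)|+|f(l,r)-f(r,r)|\}.
$$

With $\ell(l,r)=\{h(l)^2+h(r)^2\}/2$, set

$$
A_j(\Pi,f)=\sum_{e\in\Pi}Q_j[e]\{(-1)^jf(e)+f(e)^2+2^{-11}\ell(e)\}+\frac9N V_\Pi(f).
$$

Let $f^*$ minimize

$$
\max_\Pi A_0(\Pi,f)+\max_\Pi A_1(\Pi,f)\quad\text{subject to }|f|\le1,\ f(0,1)=0. \tag{3.2}
$$

This is a convex program in $O(N^2)$ variables. The test is

$$
T((L,U])=f^*(t(L),t(U)),\qquad t(y)=\lfloor N\bar G(y)\rfloor/N.
$$

**Proposition 3.1.** Let $j\in\{0,1\}$ and $Y\sim G$, where $\sup_{\mathcal A}|G-G_j|\le\delta$. Let $\mathcal C\subseteq\mathcal A$ be finite and independent of $Y$, with $E|\mathcal C|\le K$. Then the resulting bracket satisfies

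$$
\log Ee^{(-1)^jT(I)}\le-cE\{(G_1-G_0)(L)^2+(G_1-G_0)(U)^2\}+C\psi_K(\delta)^2 .
$$

### 3.2. The Estimator and Its Error

Let $\mathcal N$ be a finite set of candidates. Order each pair of distinct members $F,F'$ in some fixed way, and let $T_i$ be the test with $G_0=F_i$ and $G_1=F_i'$. Put

$$
S(F,F')=-S(F',F)=\sum_iT_i(I_i),\qquad S(F,F)=0.
$$

Following the selection rule behind the $\rho$-estimators of Baraud, Birgé, and Sart (2017), let $\widehat F$ minimize $\max_{F'\in\mathcal N}S(F,F')$ over $F\in\mathcal N$.

Our assumptions allow an unknown, nonrandom set $\mathcal O$ of exceptional indices.

**(A1)** The pairs $(Y_i,\mathcal C_i)$ are independent across $i$. For $i\notin\mathcal O$, the set $\mathcal C_i$ is independent of $Y_i$, and $E|\mathcal C_i|\le K$. The value $K=\infty$ is allowed.

**(A2)** Some $F^\circ\in\mathcal N$ satisfies $\sup_{\mathcal A}|F_i^*-F_i^\circ|\le\delta$ for all $i\notin\mathcal O$.

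**Theorem 3.1.** Under (A1) and (A2), for every $x>0$, with probability at least $1-e^{-x}$,

$$
\rho(\widehat F,F^*)\le C\left\{\psi_K(\delta)+\sqrt{\frac{\log|\mathcal N|+|\mathcal O|+x}{n}}\right\}.
$$

In particular, suppose that (A1) holds with $\mathcal O=\emptyset$ and that $F^*$ belongs to a model with $1+H(\eta^3)\le n\eta^2$. Taking $\mathcal N$ to be a smallest $\eta^3$-net gives $E\rho(\widehat F,F^*)\le C\eta$.

No density, minimum bracket width, or regularity of the bracketing rule in $\mathbf x$ is required.

## 4. Necessity of the Cube Root

With exact responses, perturbing each $F_i^*$ by at most $\delta$ moves the mean of the empirical distribution function by at most $\delta$. Brackets amplify such perturbations, whatever method is used.

**Theorem 4.1.** Let $\mathcal A=\mathbb R$. There are absolute constants $K_0$ and $\delta_0>0$ with the following property. For $K\in[K_0,\infty]$ and $0<\delta\le\delta_0$, there are two distribution functions $F^+,F^-$ such that, for every $n$ and every estimator $\widetilde F$, some data distribution satisfies:

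1. (A1) holds with $\mathcal O=\emptyset$;
2. all the $F_i^*$ are uniformly within $\delta$ of the same member of $\{F^+,F^-\}$;
3. $\Pr\{\rho(\widetilde F,F^*)\ge c\psi_K(\delta)\}\ge1/2$.

The first term of Theorem 3.1 is therefore sharp up to a constant, even when $|\mathcal N|=2$.

## 5. An Application to Sparse Regression

Throughout this section, (A1) holds with $\mathcal O=\emptyset$ and $K=\infty$, and $1\le s\le p$.

### 5.1. Feature Screening

As in Zhong et al. (2023), let $\mathcal A$ be finite, say with $M$ points. Consider two model-free classes.

- The class $\mathcal B_s$ consists of all $F(\cdot\mid\mathbf x)$, $\mathbf x\in\{0,1\}^p$, that depend on at most $s$ coordinates. Put $a_n=(2^s/n)^{1/5}$.
- For $0<\alpha\le1$, the class $\mathcal H_{s,\alpha}$ consists of all $F(\cdot\mid\mathbf x)$, $\mathbf x\in[0,1]^p$, that depend on at most $s$ coordinates and satisfy $\sup_{y\in\mathcal A}|F(y\mid\mathbf x)-F(y\mid\mathbf x')|\le\|\mathbf x-\mathbf x'\|_\infty^\alpha$. Put $a_n=n^{-\alpha/(5\alpha+3s)}$.

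Constants for the second class may depend on $s$ and $\alpha$. For either class, define

$$
\mathcal R_n=\sup_{\mathbf x_1,\dots,\mathbf x_n}\ \inf_{\widetilde F}\ \sup E\rho(\widetilde F,F^*),
$$

where the inner supremum is over the class and all bracketing rules.

**Theorem 5.1.** For either class,

$$
\mathcal R_n\le Cr_n,\qquad r_n=\sqrt{\frac{s\log(ep/s)}n}+a_n\log^{1/5}(3M).
$$

If $n$ is sufficiently large, $M\ge n$, $p\ge4s$, and $\max\{2^s,s\log(ep/s)\}\le n$, then

$$
\mathcal R_n\ge c\left\{\sqrt{\frac{s\log(ep/s)}n}+\frac{a_n}{\log^3n}\right\}.
$$

For $\mathcal H_{s,\alpha}$, the classical entropy equation would predict the exponent $\alpha/(3\alpha+s)$. The true exponent is $\alpha/(5\alpha+3s)$. The cost of searching among $p$ predictors keeps its usual form.

Every candidate used for the upper bound depends on at most $s$ coordinates. Let $\widehat{\mathcal D}$ be the coordinates used by $\widehat F$, and let $\mathcal D$ be those on which $F^*$ depends. Define the joint signal $\gamma_k$ as the infimum of $\rho(F,F^*)$ over all $F$ that depend on at most $s$ coordinates, none of which is $k$.

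**Corollary 5.2.** If $F^*$ belongs to either class and $\min_{k\in\mathcal D}\gamma_k\ge\gamma\ge Cr_n$, then $|\widehat{\mathcal D}|\le s$ and

$$
\Pr(\mathcal D\subseteq\widehat{\mathcal D})\ge1-e^{-cn\gamma^2}.
$$

An active predictor need not have any marginal association with the response.

### 5.2. Regression Analysis

The accelerated failure time model can be fitted without choosing an error family.

**Corollary 5.3.** Let the log salary be $Y_i=\boldsymbol\beta^{\mathrm T}\mathbf x_i+\epsilon_i$, where $\|\mathbf x_i\|_\infty\le1$, $\|\boldsymbol\beta\|_0\le s$, and $\|\boldsymbol\beta\|_1\le B$. Suppose the errors have a common unknown density bounded by $B$, with $E|\epsilon_i|\le B$. For any $\mathcal A$ and $n\ge2$, a suitable net gives

$$
E\rho(\widehat F,F^*)\le C_B\left\{\sqrt{s\log(np)/n}+(\log n/n)^{1/5}\right\}.
$$

## 6. Conclusion and Discussion

Under conditional independence, every model of finite uniform entropy can be learned at the bracket endpoints without modeling the bracketing rule. The price, in the worst case, is that accuracy $\eta$ requires resolving the model to accuracy $\eta^3$.

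Several questions remain. Theorem 5.1 has a logarithmic gap, and we do not claim that Corollary 5.3 is optimal. Theorem 4.1 does not cover exactly two cut points. Each test is a small convex program, but the search over $\mathcal N$ is generally exponential.

## Supplementary Materials

### S.1. An Interaction Inequality

The key estimate bounds the variation of a score along a path, however many edges the path has. Its proof adapts the interaction functional of Bony (1987) from kinetic theory; see also Serre (2018). Equation (S.1) is a regularized discrete analogue of the score equations of Geskus and Groeneboom (1999).

Let $\mathcal G$ be the space of continuous functions on $[0,1]$ that are linear between nodes and vanish at $0$ and $1$.

**Lemma S.1.** Let $\Pi$ be a random path, $w_e=\Pr(e\in\Pi)$, and $0<\varepsilon\le1$. Let $\sigma$ be a function on the nodes, and let $g\in\mathcal G$ be the solution of

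$$
\sum_ew_e\frac{g[e]\varphi[e]}{|e|}+\varepsilon\int_0^1g'\varphi'=\sum_z\sigma(z)\varphi(z)\qquad(\varphi\in\mathcal G). \tag{S.1}
$$

Put $b(e)=g[e]/|e|$ on edges, $b(z,z)=g'(z+)$ for $z<1$, and $b(1,1)=g'(1-)$. Then

$$
EV_\Pi(b)\le5\|\sigma\|_1/\varepsilon .
$$

*Proof.* The left side of (S.1) is positive definite, so $g$ exists and is unique. Add an extra copy of every edge of length $1/N$, with weight $\varepsilon$, and write $w^+$ for the enlarged system of weights.

The edges covering a point that is not a node have total weight $1+\varepsilon$. At an interior node $z$, the incoming and outgoing weights are equal. Taking $\varphi$ to be the hat function at $z$ gives

$$
\sum_{e\text{ into }z}w_e^+b(e)-\sum_{e\text{ out of }z}w_e^+b(e)=\sigma(z). \tag{S.2}
$$

Let $g_e$ be the chord of $g$ over $e$. For $\theta>0$, let $\chi(y)$ be $y/\theta$ clipped to $[-1,1]$. Between nodes, define

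$$
B(t)=\sum_{e,e'\ni t}w_e^+w_{e'}^+\,\chi(g_e(t)-g_{e'}(t))\{b(e)-b(e')\}.
$$

Since $\chi$ is odd,

$$
B(t)=2\sum_{e\ni t}w_e^+b(e)\Phi_t(g_e(t)),\qquad
\Phi_t(y)=\sum_{e'\ni t}w_{e'}^+\chi(y-g_{e'}(t)).
$$

We have $|\Phi_t|\le2$. Also, $\Phi_t$ is continuous across an interior node $z$, because the chords ending there and those starting there have equal total weight and the common height $g(z)$. By (S.2), the jump of $B$ at $z$ is $-2\Phi_z(g(z))\sigma(z)$. Since $B(0+)=B(1-)=0$, the derivative between nodes satisfies $\int B'\le4\|\sigma\|_1$.

Almost everywhere,

$$
B'(t)=\sum_{e,e'\ni t}w_e^+w_{e'}^+\chi'(g_e(t)-g_{e'}(t))\{b(e)-b(e')\}^2 .
$$

All terms are nonnegative. Keep only the pairs consisting of one original and one extra edge. The chord of an extra edge is $g$ itself, so

$$
2\varepsilon\sum_ew_e\int_e\chi'(g-g_e)\{g'-b(e)\}^2\le4\|\sigma\|_1 .
$$

The function $g-g_e$ vanishes at each end of $e$ and is linear nearby. If its slope there is $v\neq0$ and $\theta$ is small, the adjacent interval of length $\theta/|v|$ contributes $|v|$ to the integral. Hence

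$$
W:=\sum_{e=(l,r)}w_e\{|b(e)-g'(l+)|+|b(e)-g'(r-)|\}\le2\|\sigma\|_1/\varepsilon .
$$

Let $\omega_z$ be the probability that $\Pi$ visits the interior node $z$. Equation (S.2) can be rewritten as

$$
(\omega_z+\varepsilon)\{g'(z-)-g'(z+)\}
=\sigma(z)-\sum_{e\text{ into }z}w_e\{b(e)-g'(z-)\}+\sum_{e\text{ out of }z}w_e\{b(e)-g'(z+)\}.
$$

Thus $\sum_z\omega_z|g'(z+)-g'(z-)|\le\|\sigma\|_1+W$. The triangle inequality gives $EV_\Pi(b)\le2W+\|\sigma\|_1\le5\|\sigma\|_1/\varepsilon$. ∎

### S.2. Proofs for Section 3

**Proof of Proposition 3.1.** Steps 1 and 2 treat the test (3.2), and Step 3 treats (3.1).

*Step 1: the value of (3.2) is at most $CN^{-2/3}$.* By the minimax theorem, it suffices to fix two random paths $\Pi_0,\Pi_1$ and find a feasible $f$ with

$$
EA_0(\Pi_0,f)+EA_1(\Pi_1,f)\le CN^{-2/3}.
$$

Put $w_{j,e}=\Pr(e\in\Pi_j)$ and $P_j(e)=w_{j,e}Q_j[e]$, and write $P_jf=\sum_eP_j(e)f(e)$. Let $\Pi$ be the equal mixture of the two paths, with weights $w_e$. Then

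$$
P_1(e)-P_0(e)=w_eh[e]+(w_{1,e}-w_{0,e})|e|,\qquad P_0(e)+P_1(e)\le4w_e|e|. \tag{S.3}
$$

Write $\mathcal E(g,\varphi)=\sum_ew_eg[e]\varphi[e]/|e|$. Let $\mu$ be the probability measure obtained by placing mass $w_e|e|/2$ at each end of each edge $e$. For $\varphi\in\mathcal G$ and any node $z$ on a path, Cauchy–Schwarz gives $\varphi(z)^2\le\sum_{e\in\Pi}\varphi[e]^2/|e|$. Therefore

$$
\int\varphi^2\,d\mu\le\mathcal E(\varphi,\varphi). \tag{S.4}
$$

Only the values of $h$ at nodes matter in this step, so replace $h$ by its interpolant in $\mathcal G$. Put $\eta^2=\int h^2d\mu$. Apply Lemma S.1 with $\varepsilon=N^{-2/3}$ and $\sigma(z)=h(z)\mu\{z\}$, for which $\|\sigma\|_1\le\eta$. Taking $\varphi=g$ in (S.1) and using (S.4) gives

$$
\mathcal E(g,g)+\varepsilon\int g'^2\le\eta\,\mathcal E(g,g)^{1/2},
$$

so the left side is at most $\eta^2$.

The increments of $g$ sum to zero along every path. Hence (S.3) gives $(P_1-P_0)b=\mathcal E(g,h)$. Taking $\varphi=h$ in (S.1) and using $|h'|\le2$, we obtain

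$$
(P_1-P_0)b\ge\eta^2-2\sqrt\varepsilon\,\eta\ge\eta^2/2-2\varepsilon .
$$

By (S.3), both $(P_0+P_1)b^2$ and $(P_0+P_1)\ell$ are at most $4\eta^2$.

Let $f$ be $\lambda b$ clipped to $[-1,1]$, with $\lambda=1/64$. It is feasible because $b(0,1)=0$. Both $|f-\lambda b|$ and $f^2$ are at most $\lambda^2b^2$, and $V_\Pi(f)\le\lambda V_\Pi(b)$. Since $1/(\varepsilon N)=\sqrt\varepsilon$, Lemma S.1 yields

$$
\begin{aligned}
EA_0+EA_1&\le-\lambda(\eta^2/2-2\varepsilon)+8\lambda^2\eta^2+2^{-9}\eta^2+90\lambda\sqrt\varepsilon\,\eta\\
&=2\lambda\varepsilon-\eta^2/256+90\lambda\sqrt\varepsilon\,\eta\ \le\ 127\varepsilon .
\end{aligned}
$$

This proves the claim. The one-edge path shows that both maxima in (3.2) are nonnegative. Consequently $A_j(\Pi,f^*)\le127N^{-2/3}$ for every path and both $j$.

*Step 2: passage to the actual bracket.* We treat $j=0$; the other case is symmetric. Condition on the cut points $-\infty=c_0<\dots<c_{k+1}=\infty$. The distinct values of $t(c_r)$ form a path $\Pi$. Since $Q_0$ is 2-Lipschitz, the numbers $d_r=G(c_r)-Q_0(t(c_r))$ satisfy $|d_r|\le3/N$, with $d_0=d_{k+1}=0$.

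For a function $v$ on pairs of nodes, put $v_r=v(t(c_{r-1}),t(c_r))$. Summation by parts gives

$$
\Big|E\{v(t(L),t(U))\mid\mathcal C\}-\sum_{e\in\Pi}Q_0[e]v(e)\Big|
=\Big|\sum_{r=1}^kd_r(v_r-v_{r+1})\Big|\le\frac3NV_\Pi(v).
$$

For the last inequality, insert $v(t(c_r),t(c_r))$ between $v_r$ and $v_{r+1}$.

Take $v=f^*+f^{*2}+2^{-11}\ell$. We have $V_\Pi(f^*+f^{*2})\le3V_\Pi(f^*)$. Also $V_\Pi(\ell)\le4$, because $h^2$ is 4-Lipschitz. The conditional mean of $v$ is therefore at most $A_0(\Pi,f^*)+C/N$. Rounding the endpoints changes $\ell$ by at most $4/N$. The result follows from Step 1 and the inequality $e^y\le1+y+y^2$ for $|y|\le1$.

*Step 3: the test (3.1).* Again take $j=0$ and condition on the cut points. Summing over their cells $J$, put

$$
Z=\sum_J\frac{\{G_1(J)-G_0(J)\}^2}{G_1(J)+G_0(J)}.
$$

Then $\sum_JG_0(J)T(J)=-Z/8$ and $\sum_JG_0(J)T(J)^2\le Z/16$. At each cut point,

$$
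|G_1-G_0|\le\tfrac12\sum_J|G_1(J)-G_0(J)|\le Z^{1/2}.
$$

By summation by parts, replacing $G_0$ by $G$ changes the mean of $T+T^2$ by at most $\delta|\mathcal C|$. Average over $\mathcal C$ and use the same exponential inequality. ∎

**Proof of Theorem 3.1.** Apply Proposition 3.1 for $i\notin\mathcal O$, and use $|T_i|\le1$ for $i\in\mathcal O$. For each $F\in\mathcal N$, independence gives

$$
\log Ee^{S(F^\circ,F)}\le-cn\rho(F^\circ,F)^2+Cn\psi_K(\delta)^2+C|\mathcal O| .
$$

Put $\Gamma=Cn\psi_K(\delta)^2+C|\mathcal O|+\log|\mathcal N|+x$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,

$$
S(F^\circ,F)\le\Gamma-cn\rho(F^\circ,F)^2\quad\text{for all }F\in\mathcal N.
$$

On this event, antisymmetry and the definition of $\widehat F$ give

$$
cn\rho(F^\circ,\widehat F)^2-\Gamma\le S(\widehat F,F^\circ)\le\max_FS(F^\circ,F)\le\Gamma .
$$

Finally, $\rho(F^\circ,F^*)^2\le\delta^2+|\mathcal O|/n$ and $\delta\le\psi_K(\delta)$. The triangle inequality proves the tail bound, and integrating it gives the bound in expectation. ∎

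### S.3. Two Nearly Indistinguishable Models

We describe a bracketing rule on a finite grid by nonnegative weights on intervals. Call the total weight of the intervals covering an elementary cell its *load*.

If every load is one, the weights form a unit flow from the left end to the right end. Such a flow is a mixture of paths. Hence there is a random partition in which $e$ is a cell with probability $w(e)$. An independent response with law $G$ then produces the bracket $e$ with probability $w(e)G(e)$. Representations of this kind are discussed by Gill, van der Laan, and Robins (1997).

The construction has a local part and a global part. The local part uses the moment matching idea of Lepski, Nemirovski, and Spokoiny (1999).

Consider a block with cut points $y_0<\dots<y_{D+2}$. A *filling with parameters $(q,\tau)$* consists of a probability distribution $P$ on its cells and nonnegative weights $w$ on its intervals, such that:

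- the last cell has mass $1-q$;
- the first $D+1$ cells have a common load, and the last load exceeds it by $\tau$;
- $\nu(e)=w(e)P(e)$ has total mass one.

The common load is then $1-\tau(1-q)$, so $(q,\tau)$ determines both loads.

**Lemma S.2.** Let $D\ge3$, and suppose that $|q^\pm-1/2|$ and $|\tau^\pm-2/3|$ are at most $cD^{-3}$. There are two random fillings, with parameters $(q^+,\tau^+)$ and $(q^-,\tau^-)$ respectively, whose laws $E\nu^{\otimes j}$ agree for all $j\le D-2$.

*Proof.* Put $\zeta=(4/3)/\{2D+1-1/(8D^2)\}$ and $\beta=1-D\zeta>0$. For $\phi\in[1,D]$ and $1\le k\le D$, define

$$
S_k=\tfrac12\{1-(\phi-k)^2/D^2\},\qquad a_k=\tfrac\zeta2(1+S_k-S_{k+1}),\qquad b_k=\zeta-a_k,
$$

with $S_{D+1}=0$. Both $a_k$ and $b_k$ are positive. Let $\nu_\phi$ give mass $a_k$ to $(y_0,y_k]$, mass $b_k$ to $(y_k,y_{D+2}]$, and mass $\beta$ to the last cell. It is a probability vector of degree at most two in $\phi$.

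Given $q\in[1/4,3/4]$, maximize $\sum_k\{a_k\log p_k+b_k\log(1-p_k)\}$ over $0<p_1\le\dots\le p_D\le p_{D+1}=q$. The Kuhn–Tucker conditions give multipliers $\xi_k\ge0$, with $\xi_0=0$, such that

$$
\frac{a_k}{p_k}-\frac{b_k}{1-p_k}=\xi_k-\xi_{k-1},\qquad \xi_k(p_{k+1}-p_k)=0. \tag{S.5}
$$

Set $P(y_0,y_k]=p_k$. Give weight $\nu_\phi(e)/P(e)$ to each interval in the support of $\nu_\phi$, and weight $\xi_k$ to $(y_k,y_{k+1}]$ for $1\le k\le D$. By (S.5), this is a filling with interval law $\nu_\phi$ and

$$
\tau(\phi,q)=\frac\beta{1-q}-\xi_D,\qquad
\xi_D=\max_{1\le k\le D+1}\sum_{l=k}^D\Big(\frac{a_l}q-\frac{b_l}{1-q}\Big).
$$

To verify the last formula, sum (S.5) from $k$ to $D$. Since $p_l\le q$, each displayed sum is at most $\xi_D$. Equality holds at the first index with $p_k=q$.

Thus $\tau$ is continuous in $\phi$, and Lipschitz in $q$ with an absolute constant. At $q=1/2$ the displayed sums equal $2\zeta S_k$, which gives

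$$
\tau(\phi,1/2)=\frac23+\frac\zeta{D^2}\Big\{\operatorname{dist}(\phi,\mathbb Z)^2-\frac18\Big\}.
$$

This alternates between $2/3-\zeta/(8D^2)$ at integers and $2/3+\zeta/(8D^2)$ at half-integers. For small $c$, each equation $\tau(\phi,q^\pm)=\tau^\pm$ therefore has a root inside each of the $2D-2$ intervening intervals.

Choose one root $\phi_i$ in each interval, using the two signs alternately. The coefficients $\prod_{l\ne i}(\phi_i-\phi_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $2D-4$. Their positive and negative parts, normalized, give the two required distributions. ∎

The global part places many blocks in series, so that their small effects add up.

**Lemma S.3.** Let $m\ge m_0$, an absolute constant. Let $k$ be a positive multiple of $m$, let $D\ge3$, and suppose $|\mathcal A|\ge4Dmk^2$. There are distribution functions $F^\pm$ and two priors, indexed by $\pm$, on pairs consisting of a response law $G$ and a bracketing rule, with the following properties.

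**(i)** Every rule has $E|\mathcal C|\le11Dm$. Under the prior $\pm$, all possible $G$ are uniformly within $1/(mk^2)$ of $F^\pm$ and of each other.

**(ii)** Divide $n$ observations into groups of size at most $mk^4$, and draw independently from the same prior for each group. The two resulting data laws have total variation distance at most $n2^{2-D}$. They coincide if all groups have size one.

**(iii)** If that distance is at most $v$, then for every estimator there is a realization of the draws under which

$$
\Pr\{\rho(\widetilde F,F^*)\ge c/(kD^3)\}\ge(1-v)/2 .
$$

*Proof. Geometry.* Put

$$
R=k^2,\qquad \omega=\frac1{R+1},\qquad \lambda=\frac1{2m+1},\qquad \Delta=\frac\lambda{4R}.
$$

For $1\le j\le m$, column $j$ consists of the points $z_{j,l}=(j-1/2)\lambda+l\Delta$, $0\le l\le2R$. Its $r$th block, $1\le r\le R$, consists of the two cells between $z_{j,2r-2}$ and $z_{j,2r}$. Reflect the columns about $1/2$ to obtain the right half.

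There are rows $r=0,\dots,R$. Row $r$ enters column $j$ at $z_{j,\max(2r-1,0)}$ and leaves at $z_{j,\min(2r+2,2R)}$. Its *long intervals* are:

- $e_{0,r}$, from $0$ to its first entry;
- $e_{j,r}$, $1\le j<m$, from its exit from column $j$ to its next entry;
- $e_{m,r}$, from its exit from column $m$ to the reflection of that exit;
- the reflections of $e_{j,r}$ for $j<m$.

*The perturbation.* Let $\theta=c_0D^{-3}$, with $c_0$ a small absolute constant, and let $A=\theta/k$. Define

$$
u_{j,r}=A(1-j/m)\sin\frac{2\pi r}{mk}.
$$

Since $mk$ divides $R$, we have $\sum_ru_{j,r}=0$ and $u_{j,0}=u_{j,R}=0$. We shall construct $h$ on these points with

$$
h(0)=0,\qquad h(1-z)=h(z),\qquad h[e_{j,r}]=u_{j,r}|e_{j,r}|,
$$

and put $F^\pm(z)=z\pm h(z)$. The condition for $j=m$ is automatic, because $u_{m,r}=0$.

Give a long interval $e$ on which $h$ has slope $u$ the weight $\omega(1\mp u)$. Its probability is then $\omega|e|(1-u^2)$ under both signs. The load between columns is one. The right half under one sign is the reflection of the left half under the other, so it suffices to treat the left half.

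In block $r$ of column $j$, the loads still to be supplied to the two cells are $\omega(1\pm J_r)$ and $\omega(2\pm J_r')$, where

$$
J_r=\sum_{l\le r-2}(u_{j,l}-u_{j-1,l})-u_{j-1,r-1},\qquad J'_r=J_r-u_{j-1,r}.
$$

Full periods of the sine cancel, so $J_r,J_r'=O(\theta)$. Their values at $r=1$ and their increments in $r$ are $O(A)$. All implied constants are absolute.

Let $h_1,h_2$ be the increments of $h$ over the two cells. The total probability of the brackets inside the block must be

$$
\omega\{(1\pm J_r)(\Delta\pm h_1)+(2\pm J_r')(\Delta\pm h_2)\}. \tag{S.6}
$$

This is the same for both signs if $h_1+2h_2+\Delta(J_r+J_r')=0$.

We enforce this condition from left to right. Let $v_r$ be the value of $h$ at the entry of row $r$ into the current column. In the first column, $v_r=u_{0,r}|e_{0,r}|$. Define $g_r=h(z_{j,2r})$ by

$$
g_0=v_0,\qquad 2g_r=v_r+g_{r-1}-\Delta(J_r+J_r'). \tag{S.7}
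$$

The entry values in the next column are $g_{\min(r+1,R)}+(\lambda-3\Delta)u_{j,r}$. This gives the required slopes, since $|e_{j,r}|=\lambda-3\Delta$ except in rows $0$ and $R$, where $u_{j,r}=0$.

*Size of the perturbation.* Write $\operatorname{Lip}(v)=\max_r|v_r-v_{r-1}|$. Taking differences in (S.7) gives $\operatorname{Lip}(g)\le\operatorname{Lip}(v)+O(A\Delta)$. Passing to the next column adds at most $2\pi\lambda A/(mk)$. Both increases are $O(\theta\Delta/m)$, as is the initial value of $\operatorname{Lip}(v)$.

Hence $\operatorname{Lip}(g)=O(\theta\Delta)$ in every column. By (S.7),

$$
h_2=-(g_r-g_{r-1})-\Delta(J_r+J_r'),\qquad h_1=g_r-g_{r-1}-h_2,
$$

so $h_1,h_2=O(\theta\Delta)$.

A row crosses at most three cells per column. Its entry value in column $j$ is therefore

$$
A\sin\Big(\frac{2\pi r}{mk}\Big)\sum_{i<j}(1-i/m)|e_{i,r}|+O(A/k). \tag{S.8}
$$

Here $\lambda/2\le|e_{i,r}|\le\lambda$, so the sum is at most $1/2$, and at least $1/20$ when $j>m/2$. In particular $|h|=O(A)=O(\theta\lambda)$. For small $c_0$, both $F^\pm$ are increasing within and between columns.

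*Filling the blocks.* Insert $D$ cut points into the first cell of each block. Divide the masses by the mass of the block. Multiply the required loads by that mass divided by (S.6). The resulting parameters are

$$
q^\pm=1/2+O(\theta),\qquad \tau^\pm=2/3+O(\theta).
$$

Fill the blocks independently by Lemma S.2, and undo the scaling. Use independent reflected fillings in the right half. Every load is now one. Place the at most $4Dmk^2$ interior points in order on $\mathcal A$, and identify $0$ and $1$ with $-\infty$ and $+\infty$. Extend $F^\pm$ and $G$ as step functions.

*Proof of (i).* Every $G$ agrees with $F^\pm$ at the original points, and each block has mass at most $3\Delta\le1/(mk^2)$. The expected number of cut points is the total weight minus one. This is at most $2m+2mR\cdot3\omega(D+2)\le11Dm$.

*Proof of (ii).* Label each observation by its long interval, or else by the block containing it. The law of the labels depends on neither the sign nor the fillings. By Lemma S.2, the conditional data laws given the labels agree whenever no block receives more than $D-2$ observations from one group.

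A block has probability at most $4\omega\Delta\le1/(2mk^4)$. Choosing one observation and then $D-2$ others from its group bounds the probability of an exception by $n2^{2-D}$. No exception is possible for groups of size one.

*Proof of (iii).* Let $\rho_0\le\rho$ be the loss obtained by restricting the expectation to long intervals. It is one fixed pseudometric for all the models, and $\rho_0(F^*,F^\pm)=0$ under the prior $\pm$.

For large $m_0$, (S.8) gives $h\ge cA$ at all entries with $j>m/2$ and $\sin\{2\pi r/(mk)\}\ge1/2$. The long intervals ending at these entries have total probability at least $c$. Thus $\rho_0(F^+,F^-)\ge cA$.

Every estimate is at least half this distance from one of $F^\pm$. The two corresponding error probabilities, averaged over the respective priors, sum to at least $1-v$. ∎

### S.4. Proofs for Sections 4 and 5

**Proof of Theorem 4.1.** Apply Lemma S.3 with $D=3$, groups of size one, and $m=\lfloor\min\{K/33,\delta^{-1/3}\}\rfloor$. The constants $K_0,\delta_0$ are chosen so that $m\ge m_0$. Let $k$ be the least multiple of $m$ with $mk^2\ge1/\delta$. Since $m\le(m\delta)^{-1/2}$, we have $k\le2(m\delta)^{-1/2}$, and hence $1/k\ge c\psi_K(\delta)$. Parts (i) and (iii), with $v=0$, prove the theorem. ∎

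**Proof of Theorem 5.1.** *Upper bounds.* Round a distribution function on $\mathcal A$ down to multiples of $\delta$. At most $(M+1)^{1/\delta}$ functions result. For $\mathcal B_s$, choose the support and one such function for each of its $2^s$ patterns. This gives

$$
H(\delta)\le s\log(ep/s)+2^s\delta^{-1}\log(3M).
$$

For $\mathcal H_{s,\alpha}$, use cubes of side at most $(\delta/2)^{1/\alpha}$ and round to multiples of $\delta/2$. This gives

$$
H(\delta)\le s\log(ep/s)+C\delta^{-1-s/\alpha}\log(3M).
$$

Apply Theorem 3.1 with $\delta^{1/3}=a_n\log^{1/5}(3M)$. If this exceeds one, the bound is trivial because $\rho\le1$.

*The term $a_n$.* Use Lemma S.3 with $k=m$ and $D=\lceil\log_2n\rceil+3$, so that $v\le1/2$. The choices of $m$ below satisfy $4Dm^3\le n\le M$ for large $n$.

For $\mathcal B_s$, spread the observations evenly over the $2^s$ patterns of the first $s$ coordinates. Take $m=\max\{m_0,\lceil1/a_n\rceil\}$. The observations at each pattern form a group of size at most $m^5$.

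For $\mathcal H_{s,\alpha}$, take $m=\lceil1/a_n\rceil$. Spread the observations evenly over the lattice in $[0,1]^s$ with spacing $1/\lfloor m^{3/\alpha}\rfloor$. It has at least $m^{3s/\alpha}$ points, so the groups again have size at most $m^5$. The laws $G_{\mathbf z}$ drawn at different lattice points differ by at most $m^{-3}$, and thus satisfy the Hölder condition. They extend to a member of the class through

$$
F^*(y\mid\mathbf x)=\min\Big[1,\ \min_{\mathbf z}\{G_{\mathbf z}(y)+\|(x_1,\dots,x_s)-\mathbf z\|_\infty^\alpha\}\Big],\qquad y\in\mathcal A.
$$

In both cases, part (iii) gives $\mathcal R_n\ge ca_n/\log^3n$.

*The selection term.* Form $s$ disjoint sets of $\lfloor p/s\rfloor$ coordinates. Among the supports that take one coordinate from each set, keep $Q\ge4$ of them, with $cs\log(ep/s)\le\log Q\le n/20$.

Under a uniform random binary design, the parities $\prod_{j\in S}(2x_j-1)$ of two different supports disagree at a Binomial$(n,1/2)$ number of points. Since $Q^2e^{-n/8}<1$, Hoeffding's inequality shows that some design makes every pair disagree at $n/4$ points or more.

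Use this design, one fixed cut point, and

$$
F_S(y\mid\mathbf x)=\tfrac12+\vartheta\prod_{j\in S}(2x_j-1)\quad(y\in\mathcal A),\qquad \vartheta=c_1\sqrt{(\log Q)/n}.
$$

For small $c_1$ these belong to the class. Their mutual $\rho$-distances are at least $c\vartheta$, and the Kullback–Leibler divergences of their data laws are at most $Cn\vartheta^2$. Fano's inequality gives $\mathcal R_n\ge c\vartheta$. The larger of the two lower bounds is at least half their sum. ∎

**Proof of Corollary 5.2.** Theorem 3.1, with the nets above and $x=cn\gamma^2$, gives $\rho(\widehat F,F^*)<\gamma$ with the stated probability. Omitting an index $k\in\mathcal D$ would force $\rho(\widehat F,F^*)\ge\gamma_k\ge\gamma$. ∎

**Proof of Corollary 5.3.** For an integer $N\ge1$, the error quantiles at levels $(j-1/2)/N$ lie in $[-2BN,2BN]$ by Markov's inequality. Round them to multiples of $1/(BN)$. The uniform distribution on the rounded values approximates the error distribution function within $2/N$.

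Rounding the nonzero coefficients to multiples of $1/(BsN)$ changes each $F_i^*$ by at most $1/N$. Taking $N=\lceil3/\delta\rceil$ gives

$$
H(\delta)\le C_B\{s\log(2p/\delta)+\delta^{-1}\log(2/\delta)\}.
$$

Apply Theorem 3.1 with $\delta=(\log n/n)^{3/5}$. ∎
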